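# Closing the Stability Gap for LLM Inference with KV Cache Memory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie, Si and Zhou (2026) modeled a large language model (LLM) server as a queue limited by key-value (KV) cache memory. They proved overload above an explicit arrival rate $\mu$ and stability below $\mu(1-\delta)$, where $\delta$ is the largest fraction of memory that one request can occupy. In the same model, we prove stability below
$$\mu\cdot\min\Big\{1,\frac{1-\delta}{1-\kappa}\Big\},$$
where $\kappa>0$ is an explicit measure of the share of memory held by generated tokens. Hence the stability threshold is exactly $\mu$ whenever $\delta\le\kappa$, which holds for every workload once the memory exceeds an explicit finite size. A single work-conserving policy achieves this without knowing the arrival rate, the workload distribution, or the output lengths. The bound is best possible in terms of $\delta$ and $\kappa$ as $\delta$ approaches the reciprocal of any integer $p\ge2$. The main ingredient is a perfect packing theorem for mixtures of uniform distributions on integer intervals.

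## 1 Introduction

An LLM server produces responses one token at a time and advances many requests in each batch. Every request in the batch must have its KV cache on the GPU, and this cache grows with each token. Memory therefore limits the traffic that a GPU can sustain, and capacity planning depends on knowing this limit.

Nie, Si and Zhou (2026) located the limit up to a factor $1-\delta$. Their upper bound $\mu$ is the rate obtained if every batch fills the memory completely. Their lower bound $\mu(1-\delta)$ allows every batch to waste as much space as the largest request. The two bounds differ at every finite memory size.

Requests are indivisible, so some waste may seem unavoidable. However, a decoding request passes through consecutive cache sizes. A scheduler can use this to adjust the total size of a batch one token at a time. The difficulty is that every size must be served at its prescribed long-run frequency, so the scheduler cannot keep choosing the convenient ones. We determine how much waste can be removed under this constraint. Our contributions are as follows.

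1. **Stability.** We improve the sufficient condition to $\lambda<\mu\min\{1,(1-\delta)/(1-\kappa)\}$. This is a strict improvement for every workload. It closes the gap when $\delta\le\kappa$, and it does not require $\delta\ll1$.

2. **Sharpness.** We construct workloads that attain the bound in the limit. We also show that the choice of policy matters: a work-conserving policy can lose the whole factor $1-\delta$ on a workload whose true threshold is $\mu$.

3. **A simple rule.** For the rule that fills each batch with the largest caches first, we replace the maximum request size in $\delta$ by a low quantile of the cache size.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 states the results, Section 5 evaluates them on three workloads, and Section 6 discusses their scope. Complete proofs are in the appendices.

## 2 Literature Review

**Queueing and LLM Inference.** The closest work is Nie, Si and Zhou (2026), whose model and lifetime memory footprint we use. Several papers study related models without free swapping. Dong and Cao (2026) prove a necessary condition of the same type. For known output lengths, they prove stability when integer admission budgets exceeding each class's arrival rate fit in memory. Ao et al. (2026) show that eviction and restart can cost up to half of the throughput. Li, Wang and Si (2026) prove asymptotic optimality of a $c\mu$ rule with variable batch times. The last two analyses allow fractional requests, so the packing loss studied here does not arise in them. Ni and Tripathi (2026) consider costly preemption; we have not seen the full text of that preprint and make no comparison with it.

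**Stochastic Bin Packing Problems.** Describing capacity through the convex hull of feasible configurations is classical (Gilmore and Gomory, 1961; Tassiulas and Ephremides, 1992; Maguluri, Srikant and Ying, 2012). We claim no novelty for that description. Our contribution is to bound the resulting linear program in closed form, and to evaluate it exactly when $\delta\le\kappa$.

Lueker (1983) and Rhee and Talagrand (1988) determined which continuous uniform distributions can be packed without waste. Coffman et al. (2000) proved perfect packing for the uniform distribution on $\{1,\dots,j\}$. Csirik et al. (2006) gave a linear programming test for any given discrete distribution. Our packing theorem gives an explicit condition for mixtures of intervals, including single points and other intervals that cannot be packed perfectly on their own.

**Couplings with Constant Sum.** Our proof couples uniform or monotone distributions so that their sum is constant. This is the subject of joint mixability (Wang and Wang, 2011, 2016). Discrete results for three variables appear in Pebody (2018) and Keevash and Lim (2026). Lemmas B.2 and B.4 below are versions of these results for any number of variables, and we prove them for completeness.

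## 3 Model

We use the single-GPU model of Nie, Si and Zhou (2026). The memory holds $M$ tokens, where $M$ is an integer. One batch is processed in each slot of $\bar b$ seconds.

**Arrivals.** The numbers of arrivals in different slots are i.i.d. with mean $\lambda\bar b$. Each request has a prompt length $s\ge1$ and an output length $o\ge1$. These pairs are i.i.d. and independent of the arrival counts. A request can be served from the slot after its arrival. Put
$$L=\operatorname{ess\,sup}(s+o),\qquad \delta=L/M,$$
and assume $3\le L<M$.

**Prompt Processing.** With chunk size $\hat s$, a request consists of *steps* of sizes
$$\hat s,\ 2\hat s,\ \dots,\ s,\ s+1,\ \dots,\ s+o,$$
executed in this order. The size of a step is the memory it needs. We allow the last prompt chunk to be shorter than $\hat s$. The footprint $g(s,o)$ is the sum of the step sizes. When $\hat s$ divides $s$,
$$g(s,o)=\frac{(1+s/\hat s)s}{2}+os+\frac{o(o+1)}{2}.$$

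**Batching and Swapping.** A batch consists of the next steps of some unfinished requests, with total size at most $M$. As in the original model, caches can be swapped to the CPU at no cost, so requests outside the batch keep their progress. A policy is *work-conserving* if no omitted request could be added to the batch. This is the property used in the stability proof of Nie, Si and Zhou.

**System Stability.** The state records the unfinished requests, their progress, and the policy's bookkeeping. The system is *stable* if some finite set of states is reached, at a positive time of finite mean, from every state. For an irreducible chain, as assumed in the original paper, this is positive recurrence. The system is *overloaded* if the number of unfinished requests tends to infinity almost surely.

## 4 The Stability and Instability Conditions

The rate introduced by Nie, Si and Zhou is
$$\mu=\frac{M}{\bar b\,\mathbb E[g(s,o)]}.$$
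We need one further statistic of the workload. Let $B=\lfloor L/3\rfloor+1$ and define
$$\gamma(o)=\sum_{j=1}^{o}(j\bmod B),\qquad \kappa=\frac{\mathbb E[\gamma(o)]}{\mathbb E[g(s,o)]}\in(0,1).$$
If outputs have length at most $L/3$, then $\gamma(o)=o(o+1)/2$, and $\kappa$ is exactly the fraction of the footprint due to generated tokens. For longer outputs, the count of generated tokens restarts every $B$ tokens. Note that $\kappa$ does not depend on $M$.

A *configuration* is a vector $z\in\mathbb Z_{\ge0}^L$ with $\sum_x xz_x\le M$. For $d\in\mathbb R_{\ge0}^L$, the fractional number of batches needed to serve $d_x$ steps of each size $x$ is
$$
\begin{aligned}
\tau(d)&=\min\Big\{\sum_z t_z:\ t\ge0,\ \sum_z t_z z\ge d\Big\}\\
&=\max\big\{f\cdot d:\ f\ge0,\ f\cdot z\le1\text{ for every configuration }z\big\}.
\end{aligned}\tag{1}
$$
The equality is linear programming duality. Let $\nu_x$ be the probability that a request has a step of size $x$, and set
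$$\mu^*=\frac1{\bar b\,\tau(\nu)}.$$
Taking $f(x)=x/M$ in (1) shows that $\mu^*\le\mu$.

**Theorem 4.1.** *If $\lambda>\mu^*$, the system is overloaded under every policy.*

The following is our main result.

**Theorem 4.2.** *There is a work-conserving policy that is stable for every $\lambda<\mu^*$ and does not use $\lambda$, the workload distribution, or advance knowledge of output lengths. Moreover,*
$$\mu\cdot\min\Big\{1,\frac{1-\delta}{1-\kappa}\Big\}\ \le\ \mu^*\ \le\ \mu.\tag{2}$$
*In particular, if $M\ge L/\kappa$, this policy is stable for all $\lambda<\mu$, and every policy is overloaded for all $\lambda>\mu$.*

*Proof Sketch.* The policy passes large cohorts of requests through their steps in a pipeline. In each round, the available steps have frequencies close to a multiple of $\nu$, and they are packed using (1).

For (2), we write $\nu$ as a mixture of integer intervals. Duality reduces the problem to two intervals, one wide and one narrow relative to its location. Optimality bounds the dual cost of every end segment of these two intervals. We then couple uniform random sizes from suitable end segments so that they sum to exactly $M$, which gives the required bound. Appendices A and B contain the full proof.

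The next theorem shows that neither the bound (2) nor the restriction to a suitable policy can be relaxed.

**Theorem 4.3.** *Fix an integer $p\ge2$ and $\kappa_0\in(0,1)$. There is a sequence of instances with $\delta\to1/p$ and $\kappa\to\kappa_0$ that has the following properties.*

*(a) The ratio $\mu^*/\mu$ tends to $\min\{1,(1-1/p)/(1-\kappa_0)\}$.*

*(b) Suppose $\kappa_0=i/(p-1)$ for an integer $1\le i\le p-2$, and let $0<\varepsilon<1/p$. Then eventually $\mu^*=\mu$, but some work-conserving policy, started empty, is overloaded under arrivals with $\lambda/\mu\to(1+\varepsilon)(1-1/p)$.*

Part (a) implies that the condition $M\ge L/\kappa$ cannot be weakened to $M\ge CL/\kappa$ for any constant $C<1$.

Part of the gain is available from a priority rule. The *largest-first* rule scans the unfinished requests in nonincreasing order of next step size and includes each one that fits. Ties are broken by any function of the state. This is the Best-Fit rule of Coffman and Stolyar (2001) applied to steps. When $\hat s$ divides the prompt lengths, it considers all ongoing requests before new prompts, as the policies of Nie, Si and Zhou do.

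**Theorem 4.4.** *Let $G_y=\sum_{x\ge y}x\nu_x$. The largest-first rule is stable if*
$$\lambda\bar b<\min_{1\le y\le L}\frac{M-y+1}{G_y}.\tag{3}$$
*In particular, it is stable if $\lambda<\mu\big(1-(y_\delta-1)/M\big)$, where $y_\delta$ is the largest $y\le L$ with $G_y>(1-\delta)G_1$.*

Here $y_\delta$ is the $\delta$-quantile of the step size, with steps weighted by the memory they use. Since $y_\delta\le L$, this condition also strictly improves on $\lambda<\mu(1-\delta)$. Theorems 4.3 and 4.4 are proved in Appendix C.

## 5 Numerical Illustration

We evaluate $\kappa$ for the three main synthetic workloads of Nie, Si and Zhou. Prompt and output lengths are independent uniform integers, $\hat s=512$, and $M=131{,}000$. The entries below are rounded values of finite sums. We ran no GPU experiments.

| P/D ratio | Prompt | Output | $\mathbb E[g]$ | $\mathbb E[\gamma]$ | $\delta$ | $\kappa$ |
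|---|---|---|---|---|---|---|
| 1:1 | 10–1600 | 10–1600 | $1.08\times10^6$ | $3.34\times10^5$ | 0.024 | 0.31 |
| 2:1 | 10–2133 | 10–1066 | $7.71\times10^5$ | $1.92\times10^5$ | 0.024 | 0.25 |
| 1:2 | 10–1066 | 10–2133 | $1.34\times10^6$ | $4.76\times10^5$ | 0.024 | 0.36 |

In each case $\delta<\kappa$, so the threshold of the model is exactly $\mu$. This remains true for every $M\ge13{,}000$. At $M=13{,}000$, the earlier condition guarantees stability only up to about $0.75\mu$.

## 6 Conclusion and Discussion

The rate $\mu$ is the exact stability threshold as soon as $M\ge L/\kappa$. For smaller memory, the relative loss is at most $(\delta-\kappa)/(1-\kappa)$, and there are workloads that approach this loss.

**Scope and extensions.** We retain the assumptions of constant batch time and free swapping. The policy of Theorem 4.2 swaps often and is not designed for low delay, so it establishes the capacity of the model and is not a proposal for deployment. We do not treat the boundary case $\lambda=\mu^*$. We also do not know the largest constant that could replace $1/3$ in the definition of $B$.

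## Impact Statement

This work is theoretical. It identifies when the indivisibility of requests requires no extra memory in capacity planning. Deployed systems still need margins for swapping costs and latency targets.

## Appendix A. Proofs of Theorems 4.1 and 4.2

### Proof of Theorem 4.1

Let $f$ attain the maximum in (1) for $d=\nu$, and give a step of size $x$ the weight $f(x)$. By the strong law of large numbers, weight arrives at rate $\lambda\bar b\,\tau(\nu)>1$ per slot. Each batch removes weight at most $1$. The outstanding weight therefore tends to infinity almost surely. Each request has bounded weight, so the number of unfinished requests tends to infinity as well. ∎

### Proof of Theorem 4.2

**The policy.** We use a pipeline of cohorts, an idea also present in the threshold policies of Ao et al. (2025). Time is divided into cycles. A cycle serves exactly the $N$ requests present at its start. If $N=0$, it lasts one slot.

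Otherwise, split the requests in arrival order into cohorts of size $n=\lceil\sqrt N\rceil$, the last possibly smaller. Cohort $j$ joins in round $j$. In each round, every unfinished request that has joined executes one step.

At the start of a round, the number $d_x$ of these steps of each size $x$ is known. A basic optimal solution of the minimization in (1) has at most $L$ nonzero entries. Round them up, then discard surplus places and empty batches. This executes the round in at most $\tau(d)+L$ slots. The rule uses only the sizes of the current steps.

**Length of a cycle.** Suppose the $N$ requests have i.i.d. lengths. In a fixed round, different cohorts are at different step indices. Thus $d_x$ is a sum of independent indicators with
$$\mathbb E[d_x]\le n\sum_i\Pr(\text{step }i\text{ exists and has size }x)=n\nu_x.$$
Its variance is at most $n$, so $\mathbb E(d_x-n\nu_x)^+\le\sqrt n$. Every feasible $f$ in (1) satisfies $f\le1$. Hence
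$$\mathbb E[\tau(d)]\le n\tau(\nu)+\sum_x\mathbb E(d_x-n\nu_x)^+\le n\tau(\nu)+L\sqrt n.$$
A request has at most $L$ steps, so there are at most $N/n+L$ rounds. The cycle length $T(N)$ therefore satisfies
$$\mathbb E[T(N)]\le(N/n+L)\big(n\tau(\nu)+L\sqrt n+L\big)=N\tau(\nu)+O(N^{3/4}).$$
Also $T(N)\le LN$ for $N\ge1$, because every batch is nonempty.

**Stability.** Requests that arrive during a cycle do not affect that cycle. The successive cycle populations $N_j$ thus form a Markov chain with
$$\mathbb E[N_{j+1}\mid N_j=N]=\lambda\bar b\,\mathbb E[T(N)].$$
If $\lambda<\mu^*$, there are $\varepsilon>0$ and $N_*$ such that this is at most $(1-\varepsilon)N$ for all $N>N_*$. Let $\sigma$ be the first $j$ with $N_j\le N_*$. Summing the drift inequality gives
$$\mathbb E\sum_{j<\sigma}N_j\le N_0/\varepsilon.$$
So a cycle start with at most $N_*$ requests is reached within $LN_0/\varepsilon$ slots in expectation. There are finitely many such states.

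From an arbitrary state, the current cycle and the next have finite expected length. The cycle after them has a population of finite mean with fresh i.i.d. lengths, and the estimate applies from there. This proves stability.

**Work conservation.** Simulate the policy above. In each slot, execute those steps of the simulated batch that have not already been executed, and then add further steps until the batch is maximal.

By induction, each request is at least as advanced in the real system as in the simulation. A simulated step that has not been executed is therefore the request's actual next step, so the real batch is feasible. Every completion is also observed by the time the simulation needs it. Each simulated state corresponds to finitely many real states, so the combined system is stable.

**The bound (2).** For each request, treat every step size below $s$ as a one-point interval. Cut $\{s,\dots,s+o\}$ into consecutive intervals of $B$ points, the last possibly shorter. In the terminology of Appendix B, these intervals have width at most $L/3$, total volume $g(s,o)$, and total rise $\gamma(o)$. Taking expectations and applying Theorem B.1 gives
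$$\tau(\nu)\le\mathbb E[g]\cdot\max\Big\{\frac1M,\frac{1-\kappa}{M-L}\Big\}.$$
This is the lower bound in (2). The last assertion of the theorem follows from (2) and Theorem 4.1. ∎

## Appendix B. A Perfect Packing Theorem

Intervals in this appendix consist of integers unless stated otherwise. The interval $I=[a,b]$ has *width* $w=b-a$. Its *volume* and *rise* are
$$v(I)=\sum_{x\in I}x=\frac{(w+1)(a+b)}2,\qquad r(I)=\sum_{x\in I}(x-a)=\binom{|I|}{2}.$$
For a function $h$, write $h(I)=\sum_{x\in I}h(x)$. For a measure $\sigma$, write $h(\sigma)=\sum_x h(x)\sigma(x)$ and $v(\sigma)=\sum_x x\sigma(x)$.

Let $\mathcal I$ be the family of nonempty intervals in $[0,L]$ of width at most $L/3$, other than $\{0\}$. Items of size $0$ are ignored in $\tau$.

**Theorem B.1.** *Let $3\le L<M$ and $d=\sum_{I\in\mathcal I}t_I\mathbf 1_I$ with $t_I\ge0$. Put $V=\sum_I t_Iv(I)$ and $\Gamma=\sum_I t_Ir(I)$. Then*
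$$\tau(d)\le\max\Big\{\frac VM,\ \frac{V-\Gamma}{M-L}\Big\}.$$

### B.1 Three coupling lemmas

**Lemma B.2.** *Let $D,z_1,\dots,z_n$ be integers with $0\le z_i\le D$ and $\sum_i z_i=2D$. There are random variables $U_i$, uniform on $[0,z_i]$, with $\sum_iU_i=D$ almost surely.*

*Proof.* We use the classical invariants of binary forms. Write a list of length $2D$ in which each index $i$ occupies $z_i$ consecutive positions. Pair position $\ell$ with position $\ell+D$ for $1\le\ell\le D$. Since $z_i\le D$, paired indices are distinct. Hence
$$\psi=\prod_{\text{pairs }(i,j)}(x_iy_j-x_jy_i)$$
is a nonzero polynomial. It lies in $\bigotimes_iE_i$, where $E_i$ is the space of complex homogeneous polynomials of degree $z_i$ in $(x_i,y_i)$. It is invariant under the simultaneous action of $SU(2)$.

Each $E_i$ is an irreducible representation of $SU(2)$, and the monomials $x_i^uy_i^{z_i-u}$ are orthogonal for its invariant inner product. Normalize these monomials and $\psi$. The squared moduli of the coefficients of $\psi$ then define a law for the exponents $(U_1,\dots,U_n)$ of $x_1,\dots,x_n$.

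Every monomial of $\psi$ has total degree $D$ in the $x$ variables, so $\sum_iU_i=D$. The law of $U_i$ is the diagonal of the partial trace of $\psi\psi^*$ over the other factors. This operator on $E_i$ commutes with $SU(2)$, so it is scalar by Schur's lemma. Thus $U_i$ is uniform. ∎

**Lemma B.3.** *Let $I_i=[a_i,b_i]$, $1\le i\le n$, have widths $w_i$. For an integer $Y$, put*
$$\alpha=Y-\sum_ia_i,\qquad\beta=\sum_ib_i-Y.$$
*Suppose $\alpha,\beta\ge0$ and $w_i\le\max(\alpha,\beta)$ for all $i$. Then there are subintervals $J_i\subseteq I_i$ with widths summing to $2\min(\alpha,\beta)$, and random variables $X_i$ uniform on $J_i$, such that $\sum_iX_i=Y$. Each $J_i$ contains $b_i$ if $\beta\le\alpha$, and contains $a_i$ otherwise.*

*Proof.* By reflection, assume $\beta\le\alpha$. Note that $\sum_iw_i=\alpha+\beta$. We claim that $\sum_i\min(w_i,\beta)\ge2\beta$. This is immediate if no width exceeds $\beta$, or if at least two do. If only $w_j$ exceeds $\beta$, the other widths sum to $\alpha+\beta-w_j\ge\beta$, and the claim follows.

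Choose integers $0\le z_i\le\min(w_i,\beta)$ with sum $2\beta$. Apply Lemma B.2 and set $X_i=b_i-U_i$. ∎

**Lemma B.4.** *Let $\pi$ be a nonincreasing probability mass function on $[0,w]$ with mean $Y/n$, where $n\ge1$ and $Y\ge w$ are integers. For every $\varphi:[0,w]\to\mathbb R$, there are $x_1,\dots,x_n\in[0,w]$ with*
$$\sum_ix_i=Y\qquad\text{and}\qquad\sum_i\varphi(x_i)\le n\,\mathbb E_\pi\varphi.$$

*Proof.* The law $\pi$ is a mixture of uniform laws on intervals $[0,u]$, where $u$ has mean $\bar u=2Y/n$. Let $A(u)$ be the average of $\varphi$ on $[0,u]$. The lower convex hull of the points $(u,A(u))$ gives an affine function $\ell\le A$, with equality at integers $u_1\le\bar u\le u_2$.

Replace $\varphi(x)$ by $\varphi(x)-\ell(2x)$. Both sides of the desired inequality decrease by $n\ell(\bar u)$. We may therefore assume that $A\ge0$ and $A(u_1)=A(u_2)=0$. Then $\mathbb E_\pi\varphi\ge0$. Moreover, $\varphi$ has nonpositive sum on every interval whose right endpoint is $u_1$ or $u_2$.

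Let $j\in[0,n]$ be least with $S:=ju_2+(n-j)u_1\ge Y$. It exists because $nu_2\ge2Y$. If $j=0$, then $S=nu_1\le2Y$. If $j>0$, then $S<Y+u_2\le2Y$.

Apply Lemma B.3 to $j$ copies of $[0,u_2]$ and $n-j$ copies of $[0,u_1]$. Here $\alpha=Y\ge w$ and $0\le\beta=S-Y\le\alpha$. We obtain a random vector with sum $Y$ and $\mathbb E\sum_i\varphi(X_i)\le0$. One of its realizations has the required property. ∎

### B.2 Proof of Theorem B.1

**Step 1: reduction to $\Gamma\ge\delta V$.** The interval $[0,1]$ belongs to $\mathcal I$ and has volume and rise equal to $1$. If $\Gamma<\delta V$, add this interval with weight $(\delta V-\Gamma)/(1-\delta)$. This does not decrease $\tau$. The new volume is $(V-\Gamma)/(1-\delta)$, and the new rise is $\delta$ times the new volume.

It therefore suffices to prove that $\Gamma\ge\delta V$ implies $\tau(d)\le V/M$. By scaling, assume $V=M$ and $\Gamma\ge L$.

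**Step 2: duality.** Fix a feasible $f$ in (1), and put $f(0)=0$. It suffices to show that the linear program
$$\max\Big\{\sum_{I\in\mathcal I}t_If(I):\ t\ge0,\ \sum_It_Iv(I)=M,\ \sum_It_Ir(I)\ge L\Big\}\tag{4}$$
has value at most $1$. It is feasible and bounded. By duality, its value is $\eta M-cL$ for some $\eta\in\mathbb R$ and $c\ge0$ such that $h(x):=\eta x-f(x)$ satisfies
$$h(I)\ge c\,r(I)\qquad\text{for all }I\in\mathcal I.\tag{5}$$
Inequality (5) also holds for $\{0\}$ and for the empty interval. Applied to single points, it gives $h\ge0$.

Define
$$H=\min\Big\{\sum_ih(x_i):\ x_i\in[0,L],\ \sum_ix_i=M\Big\},$$
where the number of terms is arbitrary. Then $H\ge0$, and feasibility of $f$ gives $H\ge\eta M-1$. So it is enough to prove
$$H\le cL.\tag{6}$$

Call $I$ *tight* if equality holds in (5). By complementary slackness, every interval used by an optimal solution of (4) is tight. We claim that there are tight intervals $P$ and $R$ with
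$$\frac{r(P)}{v(P)}\le\frac LM\le\frac{r(R)}{v(R)}.\tag{7}$$
The constraints of (4) provide $R$. If $c>0$, the rise constraint holds with equality, which also provides $P$. If $c=0$, then $h$ vanishes on $R$, and we take $P$ to be the right endpoint of $R$. The left endpoint of $P$ is positive, since intervals starting at $0$ have $r=v$.

We will use the following identity. For $I=[a,b]$ and $n_I=2M/(a+b)$,
$$M-n_Ia=n_Ib-M=M\,\frac{r(I)}{v(I)}.\tag{8}$$

**Step 3: a bound from any suitable list of intervals.** Let $I$ be tight with width $w$. Let $J\subseteq I$ be an interval of width $z$ containing an endpoint of $I$. Applying (5) to $I\setminus J$ gives
$$\frac{h(J)}{z+1}\le\frac{c}{z+1}\left[\binom{w+1}2-\binom{w-z}2\right]=c\Big(w-\frac z2\Big).\tag{9}$$

Consider finite lists of copies of $P$ and $R$, regarded as different types even if they coincide. Define $\alpha$ and $\beta$ as in Lemma B.3 with $Y=M$. Call a list *admissible* if
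$$\alpha\ge0,\qquad\beta\ge0,\qquad\max(\alpha,\beta)\ge L/3.$$
All widths are at most $L/3$, so Lemma B.3 applies to an admissible list. Together with (9), it gives
$$H\le\mathbb E\sum_ih(X_i)\le c\big(\alpha+\beta-\min(\alpha,\beta)\big)=c\max(\alpha,\beta).$$
Thus (6) follows if some admissible list has $\alpha,\beta\le L$.

**Step 4: searching for such a list.** By (7) and (8), the list of $\lceil n_R\rceil$ copies of $R$ has $\beta\ge L$ and $\alpha\ge0$. It is therefore admissible. Two operations preserve admissibility.

- If $\beta>L$, delete any interval. Then $\beta$ stays positive, $\alpha$ does not decrease, and the new value of $\alpha+\beta$ exceeds $2L/3$.
- If $\alpha>L$, add a copy of $P$. Then $\alpha$ stays positive, $\beta$ does not decrease, and $\alpha+\beta$ still exceeds $L$.

Choose an admissible list with the fewest copies of $R$ and, subject to this, the most copies of $P$. The maximum exists because $\alpha\ge0$ and $P$ has a positive left endpoint. The second operation shows that $\alpha\le L$. If also $\beta\le L$, we are done.

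Otherwise, the first operation shows that the list contains no copy of $R$. Delete copies of $P$ until $\beta\le L$ holds for the first time, and let $k$ copies remain. This list is admissible, so we are again done if $\alpha\le L$.

Write $P=[a,b]$ and $w=b-a$. In the only remaining case,
$$M-ka>L,\qquad(k+1)b-M>L,\qquad kb\ge M.$$
By (7) and (8), the first two inequalities give $k<n_P<k+1$. The third gives $k\ge2$, since $b\le L<M$. Put
$$D=kb-M,\qquad Y=M-(k+1)a.$$
Then
$$0\le\frac Dk<\frac w2,\qquad\frac{Y}{k+1}<\frac w2,\qquad Y>L-a\ge w.\tag{10}$$

**Step 5: the remaining case.** We pack the top of $P$ in groups of $k$ and the bottom in groups of $k+1$.

For real $t\in(0,w+1]$, define a nonincreasing measure of mass $t$ on $[0,w]$ by
$$\chi_t(j)=\min\{1,(t-j)^+\}.$$
Let $e(t)$ be the mean of $\chi_t/t$. The function $e$ is continuous and nondecreasing, with $e(1)=0$ and $e(w+1)=w/2$. If $\theta$ is the fractional part of $t$, direct summation gives $2e(t)=t-1+\theta(1-\theta)/t$. Hence
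$$t-1\le2e(t)\le t-\tfrac34\qquad(t\ge1).\tag{11}$$

By (10), there are real $t_1,t_2\in[1,w+1)$ with $e(t_1)=D/k$ and $e(t_2)=Y/(k+1)$. Define measures on $P$ by
$$\sigma_1(b-j)=\chi_{t_1}(j),\qquad\sigma_2(a+j)=\chi_{t_2}(j).$$
Since $k\ge2$, (11) gives $D\ge t_1-1$. As $D$ is an integer, $\chi_{t_1}$ is supported in $[0,D]$. Also $\chi_{t_2}$ is supported in $[0,Y]$, because $Y\ge w$. Apply Lemma B.4 on these supports, with $\varphi(j)=h(b-j)$ and $\varphi(j)=h(a+j)$ respectively. In both cases the resulting sizes sum to $M$, so
$$h(\sigma_1)\ge\frac{t_1H}{k},\qquad h(\sigma_2)\ge\frac{t_2H}{k+1}.\tag{12}$$

*Case 1: $t_1+t_2\le w+1$.* Put $m=w+1-t_1-t_2$, and let $U$ be uniform on the real interval $(0,1)$. The measure $\mathbf 1_P-\sigma_1-\sigma_2$ is the expected indicator of the random interval
$$\{a+j:\ 0\le j\le w,\ t_2\le j+U<t_2+m\},$$
whose expected cardinality is $m$. By (5) and Jensen's inequality,
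$$h(\mathbf 1_P-\sigma_1-\sigma_2)\ge c\,m(m-1)/2.$$
Since $P$ is tight, (12) now gives
$$\frac{(t_1+t_2)H}{k+1}\le c\,\frac{w(w+1)-m(m-1)}2=c\,(t_1+t_2)\,\frac{w+m}2.$$
By (11), $m\le w-2D/k-2Y/(k+1)$. Therefore
$$H\le c(k+1)\Big(w-\frac Dk-\frac Y{k+1}\Big)=\frac{cM}k\le cb\le cL.$$

*Case 2: $t_1+t_2>w+1$.* For real $\rho\in[0,1]$, the measure $\omega_\rho=\mathbf 1_P-\rho\sigma_1$ is nonnegative and nonincreasing on $P$, and has positive mass. Consider its mean distance from $a$, which is continuous in $\rho$. At $\rho=0$ it equals $w/2>Y/(k+1)$. At $\rho=1$ it equals
$$e(w+1-t_1)\le e(t_2)=Y/(k+1).$$
Choose $\rho$ for which it equals $Y/(k+1)$. Then $\omega_\rho$ has mean size $M/(k+1)$. Since $Y\ge w$, Lemma B.4 gives $h(\omega_\rho)\ge Hv(\omega_\rho)/M$.

The measure $\sigma_1$ has mean size $M/k$, so (12) gives $h(\sigma_1)\ge Hv(\sigma_1)/M$. Combining the two bounds,
$$c\,r(P)=h(P)=h(\omega_\rho)+\rho\,h(\sigma_1)\ge\frac{H\,v(P)}M.$$
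By (7), $H\le cL$.

This proves (6) in all cases, and with it the theorem. ∎

## Appendix C. Proofs of Theorems 4.3 and 4.4

### Proof of Theorem 4.3

Put $t=(1-\kappa_0)/(2\kappa_0)$. For a large integer $N$, take $M=pN^8$ and $\hat s=N^2$. With probability $q=tN^{-9}$, a request is *long*, with $(s,o)=(N^8,N^7)$. Otherwise it is *short*, with $(s,o)=(N^2,N^3)$.

Then $L=N^8+N^7$, so $\delta\to1/p$, and both output lengths are at most $L/3$. The two footprints satisfy $g_{\rm long}\sim N^{15}$ and $g_{\rm short}\sim N^6/2$. Consequently
$$\mathbb E[g]\sim(t+\tfrac12)N^6,\qquad\mathbb E[\gamma]\sim\tfrac12N^6,\qquad\kappa\to\kappa_0,\qquad\mu\bar b\sim\frac{pN^2}{t+1/2}.$$

(a) Every decode step of a long request has size greater than $N^8$, so a batch holds at most $p-1$ of them. Hence $\tau(\nu)\ge qN^7/(p-1)$, and
$$\limsup\frac{\mu^*}\mu\le\frac{p-1}p\cdot\frac{t+1/2}t=\frac{1-1/p}{1-\kappa_0}.$$
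Together with (2), this proves (a).

(b) Since $\kappa_0>1/p$, Theorem 4.2 gives $\mu^*=\mu$ for large $N$. Let exactly
$$A=\lceil(1+\varepsilon)(1-1/p)\mu\bar b\rceil$$
requests arrive in every slot. Use any work-conserving policy that gives short requests priority. We have $Ag_{\rm short}\sim(1+\varepsilon)iN^8$, so for large $N$,
$$iN^8<Ag_{\rm short}<M.$$
By induction on time, there are at most $A$ short requests at each step index, and all of them are served in every slot.

Call a slot *ordinary* if all arrivals in the preceding $N^3+1$ slots were short. By the ergodic theorem, the long-run fraction of other slots is at most $A(N^3+1)q=O(N^{-4})$. In an ordinary slot, short requests use $Ag_{\rm short}>iN^8$ tokens. This leaves room for at most $p-i-1$ long decode steps.

Long decode steps are therefore served at a long-run rate of at most $p-i-1+O(N^{-4})$ per slot. They arrive at rate
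$$AqN^7\to(1+\varepsilon)(p-1)(1-\kappa_0)=(1+\varepsilon)(p-i-1).$$
For large $N$ this exceeds the service rate, so the system is overloaded. ∎

### Proof of Theorem 4.4

If the rule omits a request whose next step has size $y$, then the steps already selected have sizes at least $y$ and total size at least $M-y+1$. We turn this observation into a drift bound using a piecewise linear Lyapunov function.

Let $W_y$ be the total size of all outstanding steps, current or future, of size at least $y$. Thus $W_{L+1}=0$. Let $A_y(T)$ be the amount added to $W_y$ by the arrivals in $T$ slots. The law of large numbers gives $A_y(T)/T\to\lambda\bar bG_y$ in mean. By (3), we can fix $T$ such that
$$Z:=\max_{1\le y\le L}\big[A_y(T)-T(M-y+1)\big]\quad\text{satisfies}\quad\mathbb E[Z]\le-1.$$
Put $\Delta=TM$ and $K_1=0$, and define
$$K_{y+1}=K_y+\Delta+L(K_y+2\Delta+1),\qquad\Phi=\max_{1\le y\le L+1}(W_y+K_y).$$

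Consider a state with $\Phi>K_{L+1}+\Delta$. We show that after $T$ slots, every term $W_y+K_y$ is at most $\Phi+Z$.

First suppose $y\le L$ and $W_y+K_y\ge\Phi-\Delta$. Comparison with the term of index $1$ gives $W_1-W_y\le K_y+\Delta$. So at most $K_y+\Delta$ requests have a next step smaller than $y$. Comparison with the term of index $y+1$ gives
$$W_y-W_{y+1}\ge L(K_y+2\Delta+1).$$
So at least $K_y+2\Delta+1$ requests have an outstanding step of size $y$. It follows that at least $\Delta+1$ requests have a next step of size exactly $y$.

At most $\Delta$ steps are executed in $T$ slots, so one of these requests is omitted throughout. Service therefore reduces $W_y$ by at least $T(M-y+1)$, and the term ends at most at $\Phi+Z$.

Next suppose $y\le L$ and $W_y+K_y<\Phi-\Delta$. The term then ends below $\Phi-TM+A_y(T)\le\Phi+Z$. Finally, the term of index $L+1$ is $K_{L+1}<\Phi-TM\le\Phi+Z$.

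Thus the expected change of $\Phi$ over $T$ slots is at most $-1$ outside the set $\{\Phi\le K_{L+1}+\Delta\}$. This set is finite because $\Phi\ge W_1$, and the expected change is finite on it. Foster's criterion, applied to the chain observed every $T$ slots, gives stability.

For the last assertion, recall that $\mu\bar b=M/G_1$. If $y\le y_\delta$, then
$$\frac{M-y+1}{G_y}\ge\frac{M-y_\delta+1}{G_1}.$$
If $y>y_\delta$, then
$$\frac{M-y+1}{G_y}\ge\frac{M-L}{(1-\delta)G_1}=\frac M{G_1}.$$
Hence $\lambda<\mu\big(1-(y_\delta-1)/M\big)$ implies (3). ∎
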